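# The Exact Range of Relatively Observable Solutions in Hierarchical Supervisory Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical supervisory control solves a control problem on an abstraction of the plant, and needs conditions under which no behavior is lost. Modified observation consistency (MOC) was introduced as such a condition for normality. It was also claimed to make the high-level supremal relatively observable sublanguage at least as permissive as the low-level one. We disprove this claim and determine what MOC does guarantee. We fix a finite high-level plant and a regular specification, and consider all finite plants with this abstraction that satisfy MOC, local observation consistency, and the observer property. We characterize the regular languages that are projections of their supremal relatively observable sublanguages, and show that two low-level events suffice to realize each of them. This gives optimal lower and upper bounds. For one three-state abstraction and one specification, every regular sublanguage of the specification occurs. Finally, it is undecidable whether the claimed inclusion holds for all specifications, even for plants known to satisfy all three conditions.

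## 1. Introduction

A supervisor for a large discrete-event system is often designed on an abstraction, following the two-level scheme of Zhong and Wonham (1990). Under complete observation, the observer property of Wong and Wonham (1996) and local control consistency of Schmidt and Breindl (2011) make the result nonblocking and optimal for the original plant. For partial observation, Boutin et al. (2011) added observation consistency and local observation consistency (LOC), which transfer observability of a specification between the levels.

A specification that is not observable has to be reduced. The usual choices are its supremal normal sublanguage, based on Lin and Wonham (1988), and its generally larger supremal relatively observable sublanguage, due to Cai et al. (2015). Komenda and Masopust (2020) introduced *modified observation consistency* (MOC) for both. They showed that, for nonconflicting languages, MOC preserves supremal normal sublanguages. Their Theorem 13 states that, for relative observability, MOC makes the high-level solution at least as permissive as the low-level one.

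Komenda and Masopust (2023) revised the result on normality and deferred relative observability to later work. The errata to the conference paper do not concern Theorem 13. Recently, Miao et al. (2026) proved that MOC is undecidable, and Masopust (2026) settled the complexity of LOC. To our knowledge, Theorem 13 has remained the strongest statement on relative observability in this setting.

In this paper, we first show that this statement is false. A seven-state plant satisfying MOC, LOC, and the observer property has a nonempty relatively observable solution, although the high-level specification has no nonempty observable sublanguage (Example 3).

Then we describe what these three conditions do imply. For a finite high-level plant and a regular specification, a regular language is the projection of the low-level solution of some plant satisfying the conditions if and only if it has two properties, which we call *weak observability* and *saturation* (Theorem 7). We obtain optimal bounds on the low-level solution, and an exact high-level criterion for the claimed inclusion to hold in all such plants (Corollary 11). In one fixed instance, the conditions exclude no regular sublanguage of the specification (Corollary 12).

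Finally, among plants satisfying the three conditions, no decidable condition characterizes those for which the inclusion holds for all specifications (Theorem 14). This does not follow from the undecidability of MOC, because all plants in our reduction are MOC.

As in the statement we examine, the ambient language is the specification, controllability is not imposed, and relative observability has no clause on marking. Remark 13 treats the marking clause. The proof of Theorem 14 is in the appendix.

## 2. Preliminaries and Definitions

For background, see Cassandras and Lafortune (2008). We write $s\le t$ if $s$ is a prefix of $t$, and $\overline K$ for the prefix closure of $K$. A *plant* is a deterministic finite automaton $G$ with a partial transition function. It generates $L=L(G)$ and marks $L_m=L_m(G)$. All plants are nonblocking, i.e., $\overline{L_m}=L$.

The alphabet $\Sigma$ contains the observable events $\Sigma_o$ and the high-level events $\Sigma_{hi}$. Events outside $\Sigma_{hi}$ are *low-level*. Put $\Gamma_o=\Sigma_{hi}\cap\Sigma_o$ and $\Gamma_u=\Sigma_{hi}\setminus\Sigma_o$. The natural projections of $\Sigma^*$ to $\Sigma_o^*$, $\Sigma_{hi}^*$, and $\Gamma_o^*$ are denoted by $P$, $Q$, and $\pi$, respectively, and $P_{hi}$ is the restriction of $P$ to $\Sigma_{hi}^*$. Thus $\pi=P_{hi}Q$, and $P(s)$ determines $\pi(s)$. For $K\subseteq\Sigma_{hi}^*$, we have $K\|L_m=Q^{-1}(K)\cap L_m$.

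Let $S\subseteq K\subseteq L$, where $L$ is prefix-closed. Then $S$ is *relatively observable*, or *$K$-observable* wrt $L$, if for all strings $s,s'$ and every event $e$,
$$se\in\overline S,\quad s'\in\overline K,\quad s'e\in L,\quad P(s)=P(s')\quad\Longrightarrow\quad s'e\in\overline S .$$
The property is closed under unions. The largest $K$-observable sublanguage of $K$ is denoted by $\operatorname{supRO}(K,L)$.

We use three conditions on a plant.

- $L$ is *MOC* if, whenever $s\in L$ and $t\in Q(L)$ satisfy $\pi(s)=P_{hi}(t)$, some $s'\in L$ has $P(s')=P(s)$ and $Q(s')=t$.
- $L$ is *LOC* if, whenever $s,s'\in L$ and $e\in\Sigma_{hi}$ satisfy $P(s)=P(s')$ and $Q(s)e,Q(s')e\in Q(L)$, there are strings $u,u'$ of low-level events with $P(u)=P(u')$ and $sue,s'u'e\in L$.
- $Q$ is an *observer* if, whenever $s\in L$ and $Q(s)\le t\in Q(L_m)$, there is $u$ with $su\in L_m$ and $Q(su)=t$.

We regard all events as controllable. This gives the strongest form of LOC and makes local control consistency automatic.

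## 3. Comparison of the Levels

Fix a high-level plant $H$ over $\Sigma_{hi}$ with languages $M$ and $M_m$, and a nonempty specification $K\subseteq M_m$.

**Definition 1.** A plant $G$ over $\Sigma\supseteq\Sigma_{hi}$ is a *refinement* of $H$ if $Q(L)=M$ and $Q(L_m)=M_m$. It is *consistent* if $L$ is MOC and LOC and $Q$ is an observer.

A string $s\in L$ is *legal* if $Q(s)\in\overline K$. The languages $K$ and $L_m$ are *nonconflicting* if $\overline{K\|L_m}$ is the set of all legal strings. This always holds if $Q$ is an observer. The low-level and high-level solutions are
$$S_{lo}(G)=\operatorname{supRO}(K\|L_m,L)\qquad\text{and}\qquad S_{hi}=\operatorname{supRO}(K,M).$$
Theorem 13 of Komenda and Masopust (2020) asserts that MOC and nonconflictingness imply
$$S_{lo}(G)\subseteq S_{hi}\,\|\,L_m. \tag{1}$$

**Problem 2.** Given $H$ and $K$, determine the possible values of $Q(S_{lo}(G))$ for consistent refinements $G$ of $H$. ⋄

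We first show that these values need not be contained in $S_{hi}$.

**Example 3.** Let $\Gamma_u=\{e\}$, $\Gamma_o=\{z\}$, $M_m=\{ez,eez\}$, and $K=\{ez\}$. The event $e$ must be enabled after $\varepsilon$ and disabled after $e$. Hence $K$ has no nonempty observable sublanguage, and $S_{hi}=\emptyset$.

Add an observable low-level event $o$. Let $G$ have the initial state $0$, the marked state $6$, and the following transitions.

| event | transitions |
|---|---|
| $o$ | $0\to1,\ 1\to0,\ 3\to4,\ 4\to3,\ 5\to5$ |
| $e$ | $0\to2,\ 1\to3,\ 2\to5,\ 4\to5$ |
| $z$ | $2\to6,\ 3\to6,\ 4\to6,\ 5\to6$ |

The observations are $o^n$ and $o^nz$. The strings $o^n$, $o^ne$, $eeo^n$, $o^nez$, and $eeo^nz$ show MOC. States $0,2,4$ are reached with an even number of $o$'s and enable $e$. States $1,3$ are reached with an odd number and enable $oe$. States $2,\dots,5$ enable $z$. This gives LOC and the observer property.

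Let $S=o(oo)^*e(oo)^*z$. The legal strings after which $o$ is enabled form the set $o^*\cup o(oo)^*eo^*$, and appending $o$ to any of them gives a string of $\overline S$. The events $e$ and $z$ occur in $\overline S$ only after an observation $o^n$ with $n$ odd. The legal strings with this observation lead to state $1$ or $3$, and their continuations by $e$ or $z$ in $L$ belong to $\overline S$. Thus $S$ is relatively observable, $S_{lo}(G)\ne\emptyset$, and (1) fails. Notice that $S$ never disables $o$. ⋄

The original proof of (1) assumes that the string supplied by MOC for a high-level string $t'e$ ends with $e$. In the example, the only string with observation $o$ and projection $ee$ is $eeo$.

## 4. Preservation of Relative Observability

We now derive two properties of every projected low-level solution.

### 4.1 Weak Observability

Let
$$M^\circ=\overline K\cup(\overline K\,\Gamma_o\cap M),$$
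so that $\overline K$ can be left in $M^\circ$ only by an observable event. A language $R\subseteq K$ is *weakly observable* if it is $K$-observable wrt $M^\circ$.

We also use the following condition, which states the assumption missing from the original proof.

**(E)** If $e\in\Gamma_u$, $se\in L$, $t'e\in M$, and $\pi(s)=P_{hi}(t')$, then there is $s'e\in L$ with $P(s')=P(s)$ and $Q(s')=t'$.

**Lemma 4.** *Let $G$ be a refinement such that $L$ is MOC and $K$ and $L_m$ are nonconflicting. Then $Q(S_{lo}(G))$ is weakly observable. If (E) also holds, then so does (1).*

*Proof.* Let $S=S_{lo}(G)$. Suppose that $te\in Q(\overline S)$, $t'\in\overline K$, $t'e\in M^\circ$, and $P_{hi}(t)=P_{hi}(t')$. Choose $se\in\overline S$ with $Q(s)=t$. MOC gives a string $s'eu\in L$ with $Q(s')=t'$, $Q(u)=\varepsilon$, and $P(s'eu)=P(se)$.

If $P(u)=\varepsilon$, we argue as Komenda and Masopust (2020). The string $s'$ is legal and $P(s')=P(s)$, and hence $s'e\in\overline S$.

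If $P(u)\neq\varepsilon$, then $P(se)$ ends with a low-level event. Therefore $e$ is unobservable, and $t'e\in M^\circ$ implies $t'e\in\overline K$. Write $u=u_1cu_2$ with $c$ observable. The string $se$ has a prefix $xc$ with $P(x)=P(s'eu_1)$. Since $xc\in\overline S$ and $s'eu_1$ is legal, relative observability gives $s'eu_1c\in\overline S$.

In both cases $t'e\in Q(\overline S)$, which proves weak observability.

Under (E), the argument of the first case applies to every $t'e\in M$ with $t'\in\overline K$ and $e\in\Gamma_u$. For $e\in\Gamma_o$, such strings already belong to $M^\circ$. Hence $Q(S)$ is $K$-observable wrt $M$, and $Q(S)\subseteq S_{hi}$. ∎

Condition (E) holds if $\Sigma_o\subseteq\Sigma_{hi}$, because then $P=\pi$. It is vacuous if $\Sigma_{hi}\subseteq\Sigma_o$. The original statement thus remains true in these two cases.

### 4.2 Saturation

Next we identify behavior that no consistent refinement can lose. For $w\in\Gamma_o^*$, let $K_w=\{t\in\overline K\mid P_{hi}(t)=w\}$. A pair $(w,e)$ with $e\in\Sigma_{hi}$ is a *conflict* if there are $t,t'\in K_w$ with $te\in\overline K$ and $t'e\in M\setminus\overline K$.

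For $Z\subseteq P_{hi}(\overline K)$ and $w\in Z$, let $Z(w)$ be the set of observations reachable from $w$ inside $Z$ without a conflict. Formally, it consists of the strings $wa_1\cdots a_k$, $k\ge0$, such that, for every $i\le k$, $wa_1\cdots a_i\in Z$ and $(wa_1\cdots a_{i-1},a_i)$ is not a conflict.

**Definition 5.** A set $Z\subseteq P_{hi}(\overline K)$ is *stable* if, for every $w\in Z$,

- **(S1)** no pair $(w,e)$ with $e\in\Gamma_u$ is a conflict, and
- **(S2)** every $t\in K_w$ is a prefix of a string of $K\cap P_{hi}^{-1}(Z(w))$.

Unions of stable sets are stable, so there is a largest stable set $Z_K$. Put $N_w=K\cap P_{hi}^{-1}(Z_K(w))$ for $w\in Z_K$, and $N_w=\emptyset$ otherwise. A language $R\subseteq K$ is *saturated* if $N_w\subseteq R$ for every $w\in P_{hi}(\overline R)\cup\{\varepsilon\}$.

**Lemma 6.** *If $G$ is a consistent refinement, then $Q(S_{lo}(G))$ is saturated and $N_\varepsilon\|L_m\subseteq S_{lo}(G)$.*

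*Proof.* Let $S=S_{lo}(G)$ and $w\in\pi(\overline S)\cup\{\varepsilon\}$. We may assume that $w\in Z_K$. If $w=\varepsilon$, let $s_0=\varepsilon$. Otherwise, choose $s_0\in\overline S$ with $\pi(s_0)=w$ that ends with an event of $\Gamma_o$. Put $v=P(s_0)$, $Y=Z_K(w)$, and
$$T=\{x\in L\mid x\text{ is legal},\ v\le P(x),\ \pi(x)\in Y\},\qquad S'=T\cap(K\|L_m).$$
For $x\in T$, (S2) extends $Q(x)$ to a string of $K$ with observation in $Z_K(\pi(x))\subseteq Y$. The observer property lifts this extension to $S'$. Hence $T\subseteq\overline{S'}$.

We show that $S\cup S'$ is relatively observable. Let $xe\in\overline{S\cup S'}$, let $x'$ be legal, and suppose that $P(x')=P(x)$ and $x'e\in L$. If $xe\in\overline S$, then $x'e\in\overline S$. Assume therefore that $xe\notin\overline S$, so that $xe\le y$ for some $y\in S'$.

We claim that $v\le P(x)$. If not, then $v\ne\varepsilon$, and $xe$ is a prefix of the shortest prefix $y_0$ of $y$ with observation $v$. The string $y_0$ is legal and has the same observation and the same last event as $s_0$. Relative observability of $S$ gives $y_0\in\overline S$, contrary to $xe\notin\overline S$.

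Consequently, both $\pi(x)$ and $\pi(xe)$ lie between $w$ and $\pi(y)$, and hence belong to $Y$. If $e$ is low-level, then $x'e$ is legal. If $e$ is high-level, then $(\pi(x),e)$ is not a conflict: this follows from (S1) for $e\in\Gamma_u$, and from the definition of $Y$ for $e\in\Gamma_o$. Since $Q(x)e\in\overline K$, the string $x'e$ is again legal. Thus $x'e\in T\subseteq\overline{S'}$.

Supremality now gives $S'\subseteq S$. For $w=\varepsilon$, we have $S'=N_\varepsilon\|L_m$, which proves the second claim.

For the first claim, let $t\in N_w$, and let $t_0\le t$ have observation $w$. MOC gives $s\in L$ with $P(s)=v$ and $Q(s)=t_0$. The observer property gives $su\in L_m$ with $Q(su)=t$. Then $su\in S'$, and hence $t\in Q(S)$. ∎

## 5. Range of the Low-Level Solutions

We now show that, for regular languages, these two properties are the only restrictions.

**Theorem 7.** *Let $H$ be a high-level plant, let $K\subseteq M_m$ be nonempty and regular, and let $R\subseteq K$ be regular. Then $R=Q(S_{lo}(G))$ for some consistent refinement $G$ of $H$ if and only if $R$ is weakly observable and saturated. The refinement can be chosen with one observable and one unobservable low-level event.*

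### 5.1 Construction

Let $K$ be regular, let $R\subseteq K$ be any regular language, and put $D=P_{hi}(\overline R)\cup\{\varepsilon\}$. We define a plant $G_R$ with an observable low-level event $o$ and an unobservable low-level event $\tau$.

Its states are pairs $(t,m)$, where $t\in M$ and $m\in\{1,\dots,6\}$ is a *mode*. The initial state is $(\varepsilon,1)$. Low-level events leave $t$ unchanged. A high-level event $e$ requires $te\in M$ and replaces $t$ by $te$. The transitions are as follows.

| mode | event | further condition | next mode |
|---|---|---|---|
| 1 | $o$ | | 4 |
| 1, 2 | $\tau$ | | 3 |
| 2 | $o$ | $t\notin\overline K$ | 4 |
| 3 | $e\in\Gamma_u$ | | 2 |
| 3 | $e\in\Gamma_o$ | | 5 |
| 4 | $e\in\Gamma_u$ | $t\notin\overline K$ or $te\in\overline K$ | 4 |
| 4 | $e\in\Gamma_o$ | $P_{hi}(te)\in D$ | 1 |
| 4 | $o$ | | 5 |
| 5 | $\tau$ | | 6 |
| 6 | $e\in\Sigma_{hi}$ | | 5 |

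The marked states are $(t,4)$ with $t\in R$, and $(t,3)$ and $(t,6)$ with $t\in M_m$. Every test on $t$ is membership in a regular language. Replacing $t$ by its state in a product of automata for these languages makes $G_R$ finite.

Intuitively, modes 1 and 4 implement $R$. The unobservable exits from $\overline K$ that MOC requires are executed before $o$, so they do not interfere with the decisions made after $o$. The remaining modes copy $H$, with $\tau$ before each high-level event and each marking. Relative observability applied to $\tau$ removes all of this copy except its stable part.

The table immediately gives the following fact.

**(F)** A legal string that leaves the set of modes $\{1,4\}$ never returns to it. After its first $\tau$, a legal string alternates between high-level events and $\tau$.

**Lemma 8.** *$G_R$ is a consistent refinement of $H$.*

*Proof.* Call modes 1–3 the *early* phase, mode 4 the *middle* phase, and modes 5–6 the *late* phase. Unobservable events preserve the phase. The event $o$ changes early to middle and middle to late. An event of $\Gamma_o$ changes middle to early, and otherwise leads to late. Hence the observation determines the phase.

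In the early and late phases, mode 3 or 6 is reached by $\varepsilon$ or $\tau$. In the middle phase, mode 6 is reached by $o\tau$. From modes 3 and 6, every continuation allowed by $M$ can be executed with $\tau$ after each event, and the resulting state is marked if its first component is in $M_m$. Thus $G_R$ is a nonblocking refinement and $Q$ is an observer. Since strings with the same observation have the same phase, the same continuations show LOC.

It remains to prove MOC. Every observation has the form
$$v=oa_1\cdots oa_k\,v',\qquad a_1\cdots a_k\in D,\qquad v'\in\Gamma_o^*\cup\{o\}\cup oo\,\Gamma_o^*,$$
where $k\ge0$ and $a_i\in\Gamma_o$. Let $t\in M$ satisfy $P_{hi}(t)=\pi(v)$, and write $t=u_1a_1\cdots u_ka_kt'$ with $u_i\in\Gamma_u^*$. For $u=e_1\cdots e_n$, put $\widehat u=\tau e_1\cdots\tau e_n$.

If $u\in\Gamma_u^*$ and $t_0u\in M$, then $(t_0u,4)$ is reachable from $(t_0,1)$ with observation $o$. Indeed, use $ou$ if $t_0\notin\overline K$ or $t_0u\in\overline K$. Otherwise $u\neq\varepsilon$, and we use $\widehat u\,o$.

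Apply this to each $u_i$ in turn and follow it by $a_i$, which is enabled because $D$ is prefix-closed. This leads to mode 1 with observation $oa_1\cdots oa_k$. Finish with $\widehat{t'}$ if $v'\in\Gamma_o^*$, with the path just described for $u=t'$ if $v'=o$, and with $oo\,\widehat{t'}$ otherwise. The resulting string has observation $v$ and projection $t$. ∎

### 5.2 The Solution for the Constructed Plant

In this subsection, $L$ and $L_m$ are the languages of $G_R$, and $S=S_{lo}(G_R)$.

**Lemma 9.** *Every weakly observable language $X\subseteq R$ is contained in $Q(S)$.*

*Proof.* Let $\lambda(t)$ be obtained from $t$ by inserting $o$ at the beginning and after each event of $\Gamma_o$. For $t\in X$, the string $\lambda(t)$ stays in modes 1 and 4 and ends in the marked state $(t,4)$. Thus $\lambda(X)\subseteq K\|L_m$, and it suffices to show that $\lambda(X)$ is relatively observable.

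Let $xe\in\overline{\lambda(X)}$, let $x'$ be legal, and suppose that $P(x')=P(x)$ and $x'e\in L$. There are two cases.

(a) The string $x$ ends in mode 1, and $e=o$. Then $x'$ is a legal string in the early phase that enables $o$, so it also ends in mode 1. Either $x=x'=\varepsilon$, or both strings end with the same event of $\Gamma_o$. In the latter case we apply weak observability to this event, using $Q(x)\in\overline X$ and $Q(x')\in\overline K$. Either way, $Q(x'e)=Q(x')\in\overline X$.

(b) The string $x$ ends in mode 4, and $e\in\Sigma_{hi}$. Then $x'$ also ends in mode 4, and the table gives $Q(x')e\in M^\circ$. Weak observability yields $Q(x'e)\in\overline X$.

In both cases, (F) shows that $x'e$ stays in modes 1 and 4. Hence $x'e\le\lambda(Q(x'e))\in\overline{\lambda(X)}$. ∎

**Lemma 10.** $Q(S)\subseteq R\cup\bigcup_{w\in D}N_w$.

*Proof.* We first show that $Z=\{\pi(x)\mid x\tau\in\overline S\}$ is stable.

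Fix $x\tau\in\overline S$, and let $w=\pi(x)$. For each $t\in K_w$, MOC gives a string with observation $P(x)$ and projection $t$. Its phase is early or late. Deleting its last event if that event is $\tau$, we obtain a legal string $x_t$ with
$$P(x_t)=P(x),\qquad Q(x_t)=t,\qquad x_t\tau\in L.$$
Relative observability gives $x_t\tau\in\overline S$.

Suppose that $x\tau e\in\overline S$ for some $e\in\Sigma_{hi}$. For every $t\in K_w$ with $te\in M$, we have $x_t\tau e\in L$. Hence $x_t\tau e\in\overline S$, and so $te\in\overline K$. Since $x$ was arbitrary, we have shown that
$$x\tau e\in\overline S\quad\Longrightarrow\quad(\pi(x),e)\text{ is not a conflict}. \tag{2}$$
If $x\tau y\in S$, then (F) and the marking give $y\in(\Sigma_{hi}\tau)^*$. Every high-level event of $y$ is therefore preceded and followed by $\tau$. By (2) and the definition of $Z$,
$$x\tau y\in S\quad\Longrightarrow\quad Q(x\tau y)\in K\cap P_{hi}^{-1}\bigl(Z(\pi(x))\bigr). \tag{3}$$

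For (S1), let $e\in\Gamma_u$, $t\in K_w$, and $te\in\overline K$. The string $x_t\tau e$ is legal, has observation $P(x)$, and enables $\tau$. Comparing it with $x\tau\in\overline S$ gives $x_t\tau e\tau\in\overline S$. By (2), the pair $(w,e)$ is not a conflict.

For (S2), extend $x_t\tau\in\overline S$ to a string of $S$ and apply (3). Thus $Z$ is stable, and $Z\subseteq Z_K$.

Now let $s\in S$. If $s$ contains no $\tau$, it is marked in mode 4, and $Q(s)\in R$. Otherwise, write $s=x\tau y$, where $x$ contains no $\tau$. All high-level events of $x$ are executed in mode 4, so $\pi(x)\in D$. By (3), $Q(s)\in N_{\pi(x)}$. ∎

*Proof of Theorem 7.* Necessity follows from Lemmas 4 and 6. Conversely, let $R$ be weakly observable and saturated. The plant $G_R$ is a consistent refinement by Lemma 8. Lemma 9 gives $R\subseteq Q(S_{lo}(G_R))$, and Lemma 10 with saturation gives the opposite inclusion. ∎

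### 5.3 Consequences

Put $N=N_\varepsilon$ and $U=\operatorname{supRO}(K,M^\circ)$. Both languages depend only on the high level.

**Corollary 11.** *Let $K$ be nonempty and regular. Every consistent refinement satisfies*
$$N\|L_m\ \subseteq\ S_{lo}(G)\ \subseteq\ U\|L_m,$$
*and each of $N$ and $U$ equals $Q(S_{lo}(G))$ for some consistent refinement. In particular, (1) holds for all consistent refinements if and only if $U=S_{hi}$. It holds with equality for all of them if and only if $N=U$.*

*Proof.* The bounds follow from Lemmas 4 and 6. The lower bound is attained by $G_\emptyset$, by Lemma 10. The upper bound is attained by $G_K$, by Lemma 9 with $X=U$. Since $H$ is a consistent refinement of itself, $N\subseteq S_{hi}\subseteq U$, and both equivalences follow. ∎

For instance, $U=S_{hi}$ whenever $\overline K\,\Gamma_u\cap M\subseteq\overline K$. On the other hand, the bounds can be as far apart as possible, with every regular value between them attained.

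**Corollary 12.** *There are a three-state plant $H$ and a prefix-closed regular specification $K$ such that $S_{hi}=\{a,b\}^*$, while every regular sublanguage of $K$ equals $Q(S_{lo}(G))$ for some consistent refinement $G$.*

*Proof.* Let $\Gamma_o=\{a,b\}$, $\Gamma_u=\{e\}$, and
$$M=M_m=\{a,b\}^*\{\varepsilon,e,ee\},\qquad K=\{a,b\}^*\{\varepsilon,e\}.$$
Every pair $(w,e)$ is a conflict. Hence $S_{hi}=\{a,b\}^*$ and $Z_K=\emptyset$, so every sublanguage of $K$ is saturated.

Furthermore, $M^\circ=K$. Only the strings of $\{a,b\}^*$ have a proper continuation in $M^\circ$, and their observations are pairwise distinct. Every sublanguage of $K$ is therefore weakly observable, and Theorem 7 applies. ∎

**Remark 13.** Cai et al. (2015) additionally require that $s\in S$ implies $s'\in S$ for every marked string $s'$ of the closed ambient language with $P(s')=P(s)$. The language $S$ of Example 3 satisfies this clause.

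If $K=\overline K\cap M_m$, Theorem 7 also holds for their definition. Only the two languages constructed in the proofs need to be checked. In Lemma 6, a legal marked string with the observation of a string of $S'$ belongs to $T$ and projects into $\overline K\cap M_m=K$, so it belongs to $S'$. In Lemma 9 with $X=R$, a legal marked string in the middle phase belongs to $\lambda(R)$ by (F). ⋄

## 6. Verification of the Inclusion

Corollary 11 fixes the specification and varies the plant. A structural condition should instead guarantee (1) for a fixed plant and all specifications. For consistent plants, (E) is sufficient. We now show that no decidable condition is both sufficient and necessary.

**Theorem 14.** *There is a two-state high-level plant $H$ for which the following problem is undecidable, and not even semidecidable: given a refinement $G$ that is promised to be consistent, does (1) hold for every specification? This remains true if all states of $G$ are marked and only prefix-closed regular specifications are considered.*

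In the reduction, MOC is witnessed by two families of strings. In one, a high-level event $e$ follows the last observation, and in the other it precedes it. Together the families always supply all witnesses. The second is needed exactly when an instance of Post's correspondence problem has a solution.

## 7. Conclusion

For a regular specification, the regular projected low-level solutions of consistent refinements are exactly the weakly observable and saturated regular sublanguages of the specification. Unlike for normality, the high-level relatively observable solution can be better than, worse than, or incomparable with the low-level one. A loss at the high level is possible only if the specification can be left by an unobservable event. Our construction disables $\tau$, and we have not determined the range when controllability with uncontrollable events is required as well.

## Appendix A. Proof of Theorem 14

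Let $B=\{0,1\}$. Post's correspondence problem asks, for a finite alphabet $I$ and morphisms $f,g\colon I^*\to B^*$, whether $f(y)=g(y)$ for some $y\in I^+$. It is undecidable (Post, 1946). Since its solvable instances can be enumerated, its unsolvable instances cannot.

We use the classical fact that the complement of the graph of a morphism is a rational relation; see Fischer and Rosenberg (1968) and Berstel (1979). As in Miao et al. (2026), relations are represented by the projections $P$ and $Q$ of a regular language.

**Construction.** Let $\Sigma_{hi}=\Gamma_u=B\cup\{e\}$ and $M=M_m=B^*\{\varepsilon,e\}$. The low-level events are $I\cup\{\#\}$, and all of them are observable. Put $A=I\cup B$. For $h\in\{f,g\}$, define the regular languages
$$E_h=\{i\,h(i)\mid i\in I\}^*,\qquad W_h=E_h\Bigl(B^+\cup\bigcup_{i\in I}i\,I^*\bigl(B^*\setminus h(i)B^*\bigr)\Bigr).$$
The pairs $(P(r),Q(r))$ with $r\in E_h$ are exactly the pairs $(y,h(y))$.

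Those with $r\in W_h$ are exactly the pairs $(y,x)$ with $x\ne h(y)$. Clearly, every $r\in W_h$ gives such a pair. Conversely, if $x\neq h(y)$, take the longest $y_1\le y$ with $h(y_1)\le x$. Either $y_1=y$ and the rest of $x$ is nonempty, or $y_1$ is followed in $y$ by a letter $i$ and the rest of $x$ does not begin with $h(i)$. These are the two terms of $W_h$.

Let $W=W_f\cup W_g\cup B^*$. We construct a plant $G$ with the prefix-closed regular language
$$L=L_m=A^*\{\varepsilon,e,\#\}\ \cup\ W\#e\ \cup\ E_f\,e\#\ \cup\ A^*\#\#M .$$

**Consistency.** Clearly $Q(L)=M$. The observations are $y$, $y\#$, and $y\#\#$, with $y\in I^*$. At the observations $y$ and $y\#\#$, a string $t\in M$ is realized by $yt$ and $y\#\#t$, respectively. At $y\#$, a string $x\in B^*$ is realized by $yx\#$. The string $xe$ is realized there in $W_f\#e$ if $x\ne f(y)$, and in $E_fe\#$ if $x=f(y)$. Hence $L$ is MOC.

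Only strings $s$ with $Q(s)\in B^*$ have a nonempty high-level continuation. Such a string can be followed by any string of $M$, directly if its observation is $y$ or $y\#\#$, and after one more $\#$ if its observation is $y\#$. This proves LOC and the observer property.

**The instance has no solution.** Then every pair $(y,x)\in I^*\times B^*$ is represented in $W$, with the term $B^*$ covering $y=\varepsilon$. We verify (E). At the observations $y$ and $y\#\#$, take $s'=yt'$ and $s'=y\#\#t'$, respectively. At $y\#$, the only high-level event that occurs is $e$, and we take $s'=r\#$, where $r\in W$ represents $(y,t')$. By Lemma 4, inclusion (1) holds for every specification.

**The instance has a solution $y$.** Let $x=f(y)=g(y)$ and $K=M\setminus\{xe\}$, which is prefix-closed and regular. All high-level strings have the same observation, $x\in K$, and $xe\in M\setminus K$. Hence no string of $S_{hi}$ contains $e$.

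Consider the prefix-closed language
$$S=\{r\in A^*\mid P(r)\le y\}\ \cup\ \{r\#\mid r\in A^*,\,P(r)=y\}\ \cup\ \{r\#e\mid r\in W,\,P(r)=y\}.$$
The pair $(y,x)$ is not represented in $W$, and so $S\subseteq K\|L$. To check relative observability, let $s\sigma\in S$, let $s'$ be legal, and suppose that $P(s')=P(s)$ and $s'\sigma\in L$.

1. If $\sigma\in A$, then $s'$ contains no $\#$, and hence $s'\sigma\in A^*$. Since $P(s'\sigma)=P(s\sigma)\le y$, we have $s'\sigma\in S$.
2. If $\sigma=\#$, then $P(s')=y$, and either $s'\in A^*$ or $s'\in E_fe$. The latter gives $Q(s')=xe$, contrary to legality. Hence $s'\#\in S$.
3. If $\sigma=e$, then $P(s')=y\#$. This forces $s'e\in W\#e$, and hence $s'e\in S$.

Thus $S\subseteq S_{lo}(G)$. The pair $(y,x0)$ is represented in $W_f$, so $S$ contains a string ending with $e$. Therefore (1) fails for $K$.

Altogether, $G$ is always consistent, and it satisfies (1) for all specifications if and only if the instance has no solution. ∎
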